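# Sharp frequency limits for recovering the truncated Fourier transform of jump-driven CARMA processes from discrete observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines up to which frequency $\omega$ the truncated Fourier transform of a Lévy-driven CARMA$(p,q)$ process can be recovered, in relative mean square, from observations with average spacing $h$. The model is known, the grid is deterministic, and the horizon is long enough for boundary terms to be negligible. Linear rules recover nothing when $\omega h\to\infty$. For a symmetric, square integrable, pure jump driver with a Lévy density of order $|x|^{-1-\beta}$ at zero, we find the threshold $h^{-\gamma}$ for arbitrary estimators: the optimal relative error tends to zero below it and to one above it. When all gaps are of order $h$, we obtain $\gamma=1+1/\beta$ if $p-q\ge2$, and $\gamma=1$ if $p=1$. If $p-q=1$ and $q\ge1$, the exponent is again explicit and exceeds one exactly when $\beta<2/3$. In this last class, sampling in close pairs raises it to $1+1/\beta$ for every $\beta<1$. We also prove matching lower bounds over all grids with the same order of sample size.

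## 1. Introduction

Lévy-driven CARMA processes, introduced by Brockwell [6], are standard models for continuous time phenomena observed at discrete times. Their high-frequency theory has mostly been developed for linear transformations of the data. Fasen and Fuchs [10] study the periodogram under equidistant sampling. Brockwell and Schlemm [7] and Ferrazzano and Fuchs [12] recover increments of the driving noise by linear filters.

For non-equidistant observations, Fechner and Stelzer [11] approximate
$$\mathcal F_T(Y)(\omega)=\frac1{\sqrt T}\int_0^TY(t)e^{-i\omega t}\,dt$$
by the trapezoidal rule. At a fixed frequency they obtain $L^2$-convergence and asymptotic normality when $Nh_{\max}^3\to0$, where $N$ is the number of observations and $h_{\max}$ the largest gap. The limit depends on the driver only through its variance. This leaves open how large $\omega$ may be, whether another rule can do better, and whether unequal gaps can help.

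Irregular sampling is known to remove aliasing in the estimation of the spectral density and of parameters; see Lii and Masry [15] and Bosserhoff, Francisci and Stelzer [5]. Those results concern the law of the process, whereas $\mathcal F_T(Y)(\omega)$ is a functional of its path.

Another line of work comes from signal processing. Vetterli, Marziliano and Blu [17] and Dragotti, Vetterli and Blu [9] locate isolated singularities between sampling times by nonlinear methods. Aldroubi, Huang, Kornelson and Krishtal [2] detect bursts in linear evolutions through prediction errors. Amini and co-authors [3, 4] study Bayesian interpolation of Lévy-driven autoregressions. For a driver of infinite activity the singularities are dense, and the small jumps obscure the large ones. To our knowledge, neither the resulting resolution nor the recoverable frequency range has been determined.

In the present paper we determine both, for known models with symmetric, square integrable, pure jump drivers whose Lévy density is of order $|x|^{-1-\beta}$ at zero. We let the horizon grow fast enough for boundary terms to be negligible. The optimal relative error then tends to $0$ if $\omega h^\gamma\to0$ and to $1$ if $\omega h^\gamma\to\infty$, with the exponents below. Here $a$ and $b$ are the autoregressive and moving average polynomials, and $\ell=q-\deg(a\bmod b)$.

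| Model | All gaps of order $h$ | Best grid with $N=O(T/h)$ |
|---|---|---|
| $p-q\ge2$ | $1+1/\beta$ | $1+1/\beta$ |
| $p-q=1,\ q\ge1,\ \beta<2/3$ | $1+\dfrac{2-3\beta}{\beta(2+(2\ell-1)\beta)}$ | $1+1/\beta$ |
| $p-q=1,\ q\ge1,\ 2/3\le\beta<1$ | $1$ | $1+1/\beta$ |
| $p-q=1,\ q\ge1,\ \beta\ge1$ | $1$ | $1$ |
| $p=1$ | $1$ | $1$ |

Below the threshold, the limit law of [11] holds for the optimal approximation. Above it, no estimator does asymptotically better than the constant zero. Linear rules never get past the Nyquist order $1/h$.

Besides the ideas from [2, 9, 17], we use two known principles. First, a drift can be estimated very accurately under pure jump noise; see Aït-Sahalia and Jacod [1] and, for median-type estimators, Masuda [16]. Second, jump times can be perturbed smoothly, as in Carlen and Pardoux [8]. Our main construction moves one large jump and $q$ intermediate jumps simultaneously, in such a way that the small jumps can absorb the remaining effect on the data.

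Section 2 describes the model and the sampling schemes. Section 3 states the results, constructs the estimators and proves the lower bounds. Section 4 gives examples, including the models simulated in [11], and Section 5 concludes.

### Notation

The letters $C$ and $c_1$ denote positive constants which may change from line to line. We write $\|\cdot\|_2$ for the norm of $L^2(\mathbb P)$, $D$ for differentiation, $\delta_t$ for a Dirac measure, and $\operatorname{osc}(L,I)=\sup_{u,v\in I}|L(u)-L(v)|$. The total variation and Hellinger distances between laws are $d_{TV}$ and $d_H$. Recall that $d_{TV}\le d_H$ and that $d_H^2$ is subadditive over product measures.

## 2. Preliminaries

Let
$$a(z)=z^p+a_1z^{p-1}+\dots+a_p,\qquad b(z)=b_0+\dots+b_{q-1}z^{q-1}+z^q,\qquad m:=p-q\ge1,$$
be real polynomials without common zeros. All zeros of $a$ are assumed to have negative real part. Let $A$ be the companion matrix with last row $(-a_p,\dots,-a_1)$, let $\mathbf e=(0,\dots,0,1)^T$, and let $\mathbf b\in\mathbb R^p$ be the coefficient vector of $b$. For a two-sided Lévy process $L$ with mean zero and $\mathbb EL(1)^2=\sigma^2\in(0,\infty)$, put
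$$\mathbf X(t)=\int_{-\infty}^te^{A(t-u)}\mathbf e\,dL(u),\qquad Y(t)=\mathbf b^T\mathbf X(t).$$
The kernel $g(t)=\mathbf b^Te^{At}\mathbf e$, $t\ge0$, has Laplace transform $b/a$. It satisfies $g(t)=t^{m-1}/(m-1)!+O(t^m)$ at zero.

We use three standard facts about linear differential equations.

- **(F1)** Since $a$ and $b$ are coprime, $v\mapsto\mathbf b^Te^{A\,\cdot}v$ is a bijection from $\mathbb R^p$ onto the solutions of $a(D)y=0$.
- **(F2)** Measure time in units of $s$ and let $s\to0$. The solutions of a fixed constant coefficient equation of order $d$ then have a basis converging, locally uniformly with all derivatives, to $(w^k/k!)_{k<d}$.
- **(F3)** For $0<\theta\le1$ put $\Gamma_\theta=\operatorname{diag}(\theta^{p-1},\dots,\theta,1)$ and $\mathbf f_\theta(w)=\Gamma_\theta^{-1}e^{A\theta w}\mathbf e$. Then $\mathbf f_\theta(w)=e^{A_\theta w}\mathbf e$, where $A_\theta$ is the companion matrix of $\theta^pa(z/\theta)$. Hence $\mathbf f_\theta$ extends smoothly to $\theta=0$, and for each $\theta\in[0,1]$ its components are linearly independent on $[0,1]$.

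Let $\nu$ be the Lévy measure of $L$ and let $0<\beta<2$. The upper bounds use the first of the following assumptions, and the lower bounds use the second.

**Assumption 2.1.** $L$ is symmetric, has no Gaussian part, and $\nu(\{|x|>u\})\le Cu^{-\beta}$ for $0<u\le1$.

**Assumption 2.2.** $L$ is symmetric and has no Gaussian part. The measure $\nu$ has a density, which is at least $2c_0|x|^{-1-\beta}$ on $0<|x|\le1$ for some $c_0>0$.

The process is observed on a deterministic grid $0=t_0<\dots<t_N=T$ with gaps $h_j=t_{j+1}-t_j$. The intervals $(t_j,t_{j+1}]$ are called *cells*, and the intervals $[k,k+1]$, $k\in\mathbb N_0$, are called *blocks*. All limits are taken along a sequence with
$$T\to\infty,\qquad h\to0,\qquad\omega\to\infty,\qquad\omega^{m-1}/\sqrt T\to0.\tag{2.1}$$
The last condition makes the boundary terms negligible, and for $m=1$ it follows from the first. The grids are *regular* if $h/K\le h_j\le Kh$ for a fixed $K$.

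Let $\mathcal G$ be the $\sigma$-field generated by the observations and write $\mathcal F_T=\mathcal F_T(Y)(\omega)$. The smallest relative error of any estimator is
$$R=\frac{\|\mathcal F_T-\mathbb E[\mathcal F_T\mid\mathcal G]\|_2^2}{\|\mathcal F_T\|_2^2}\in[0,1].$$
Define $R_{\rm lin}$ likewise, using the orthogonal projection onto the complex linear span of the observations. Put
$$\xi_k=\int_k^{k+1}e^{-i\omega t}dL(t),\qquad W=\lfloor T\rfloor^{-1/2}\sum_{0\le k<\lfloor T\rfloor}\xi_k .$$

**Lemma 2.3.** *We have $\frac{a(i\omega)}{b(i\omega)}\mathcal F_T-W\to0$ in $L^2$. Consequently*
$$R=\sigma^{-2}\|W-\mathbb E[W\mid\mathcal G]\|_2^2+o(1)=1-\sigma^{-2}\|\mathbb E[W\mid\mathcal G]\|_2^2+o(1),$$
*and the analogous formula holds for $R_{\rm lin}$.*

*Proof.* Integration by parts gives the identity of [11, Lemma 3.1],
$$\sqrt T\,\mathcal F_T=\frac{b(i\omega)}{a(i\omega)}\int_0^Te^{-i\omega t}dL(t)+\mathbf b^T(i\omega I-A)^{-1}\big(\mathbf X(0)-e^{-i\omega T}\mathbf X(T)\big).$$
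The last term is $O(1/\omega)$ in $L^2$, while $|b(i\omega)/a(i\omega)|\sim\omega^{-m}$. Now use (2.1), the Itô isometry and $\|W\|_2^2=\sigma^2$. $\square$

Under either assumption, let $\xi_k^\eta$ be the contribution to $\xi_k$ of the jumps with sizes in $B_\eta=\{\eta<|x|\le1/\eta\}$. It is bounded by the sum of the absolute values of these jumps. Therefore
$$\sup_{k,\omega}\mathbb E|\xi_k^\eta|^4<\infty,\qquad\|\xi_k-\xi_k^\eta\|_2^2=\int_{B_\eta^c}x^2\,\nu(dx)\longrightarrow0\quad(\eta\to0).\tag{2.2}$$

**Lemma 2.4.** *Suppose that Assumption 2.1 holds. Let $I$ be an interval with $|I|\le1$, and let $f$ be deterministic with $|f|\le1$. Then*
$$\mathbb P\Big(\sup_{t\in I}\Big|\int_{I\cap(-\infty,t]}f\,dL\Big|>u\Big)\le C|I|u^{-\beta}\qquad(0<u\le1),\tag{2.3}$$
$$\mathbb P\Big(\Big|\int_If\,dL\Big|\le u\Big)\ge c_1u|I|^{-1/\beta}\qquad(0<u\le|I|^{1/\beta}).\tag{2.4}$$

*Proof.* The assumption implies $\int_{|x|\le u}x^2\nu(dx)\le Cu^{2-\beta}$. A jump of absolute size above $u$ occurs in $I$ with probability at most $C|I|u^{-\beta}$. By symmetry the other jumps form a martingale, and Doob's inequality gives (2.3).

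The characteristic function $\varphi$ of $\int_If\,dL$ satisfies $\varphi(\lambda)\ge\exp(-C|I|(1+|\lambda|^\beta))>0$. The probability in (2.4) is at least
$$\mathbb E\Big(1-\frac1u\Big|\int_If\,dL\Big|\Big)_+=\frac u{2\pi}\int\Big(\frac{\sin(\lambda u/2)}{\lambda u/2}\Big)^2\varphi(\lambda)\,d\lambda .$$
Restricting the integral to $|\lambda|\le|I|^{-1/\beta}$ proves (2.4). $\square$

## 3. Limit behaviour of the optimal approximation

### 3.1. The frequency thresholds

If $m=1$, polynomial division gives
$$a(z)=(z+c)\,b(z)+r(z),\qquad\deg r<q.\tag{3.1}$$
For $q=0$ we have $r=0$. For $q\ge1$ coprimality gives $r\ne0$, and we put
$$\ell=q-\deg r\in\{1,\dots,q\},\qquad\alpha=\frac{(2-3\beta)_+}{2+(2\ell-1)\beta}\in[0,1).$$
Define
$$\gamma=\begin{cases}1+1/\beta,&m\ge2,\\1+\alpha/\beta,&m=1,\ q\ge1,\\1,&p=1,\end{cases}\qquad\gamma^*=\begin{cases}1+1/\beta,&m=1,\ q\ge1,\ \beta<1,\\\gamma,&\text{otherwise.}\end{cases}$$
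When $\gamma^*>\gamma$, the *paired grid* consists of $T$ and the points $jh$ and $jh+\bar h$ in $[0,T]$, where
$$\bar h=h^\chi,\qquad\chi=\frac{\ell+2/\beta}{1-\beta}.$$

**Theorem 3.1.** *Consider the limit (2.1).*

1. *Under Assumption 2.1, if $h_{\max}=O(h)$ and $\omega h^\gamma\to0$, then $R\to0$.*
2. *Under Assumption 2.2, if the grids are regular and $\omega h^\gamma\to\infty$, then $R\to1$.*

**Theorem 3.2.** *Consider the limit (2.1).*

1. *Under Assumption 2.1, take the equidistant grid if $\gamma^*=\gamma$ and the paired grid otherwise. If $\omega h^{\gamma^*}\to0$, then $R\to0$.*
2. *Under Assumption 2.2, if $\omega h^{\gamma^*}\to\infty$, then $R\to1$ for every sequence of grids with $N=O(T/h)$.*

For $p=1$, the proofs of the lower bounds use the existence of the density in Assumption 2.2 but not its lower bound.

The theorems are proved in Sections 3.2 and 3.3. We first show that frequencies beyond the order $1/h$ require nonlinear estimators. For a cell $I=(t-\theta,t]$ and a noise or signed measure $\mu$, write
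$$z_I(\mu)=\int_Ie^{A(t-u)}\mathbf e\,\mu(du).$$

**Proposition 3.3.** *For any centred square integrable driver, (2.1), $N=O(T/h)$ and $\omega h\to\infty$ imply $R_{\rm lin}\to1$. If the driver is a Brownian motion, they imply $R\to1$.*

*Proof.* Add the integers to the grid. The observations are linear in $\mathbf X(0)$ and the vectors $z_I(dL)$. On a cell $I=(t-\theta,t]$, consider the span of the components of $u\mapsto\mathbf f_\theta((t-u)/\theta)$. By (F3) and compactness, a function of unit $L^2(I)$-norm in this span has supremum and variation at most $C\theta^{-1/2}$.

After integration by parts, the projection of $e^{-i\omega u}$ onto this span therefore has squared norm at most
$$\min\{\theta,\ C/(\omega^2\theta)\}\le C/\omega .$$
By the Itô isometry, the projection of $W$ onto the observations has squared norm $O((N+T)/(\omega T))=o(1)$. Apply Lemma 2.3. In the Gaussian case $R=R_{\rm lin}$. $\square$

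Below the thresholds we obtain the limit law found in [11] at fixed frequencies.

**Corollary 3.4.** *In the situation of part 1 of either theorem, $\frac{a(i\omega)}{b(i\omega)}\mathbb E[\mathcal F_T\mid\mathcal G]$, viewed as a vector in $\mathbb R^2$, converges in distribution to $\mathcal N(0,\frac{\sigma^2}2I_2)$.*

*Proof.* By Lemma 2.3 and $R\to0$, it suffices to consider $W$. The $\xi_k$ are independent and centred, and by (2.2) they are uniformly square integrable. The covariance matrix of $W$ tends to $\frac{\sigma^2}2I_2$, so Lindeberg's theorem applies. $\square$

### 3.2. Recovery below the threshold

A statistic is *local* to a block if it depends only on the observations in that block and is unchanged when a solution of $a(D)y=0$ is added to $Y$. On $[k,k+1]$, the process $Y$ is the sum of such a solution and $\int_k^tg(t-u)\,dL(u)$. A local statistic is therefore a function of the increments of $L$ in its block.

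**Proposition 3.5.** *Suppose that Assumption 2.1 holds and fix $\eta>0$ with $\nu(\{\pm\eta\})=0$. Either let $h_{\max}=O(h)$ and put $\bar\gamma=\gamma$, or let $\gamma^*>\gamma$, take the paired grid and put $\bar\gamma=\gamma^*$.*

*Along any sequence of blocks in $[0,T]$, let $(\tau_i,x_i)$ be the times and sizes of the jumps of $L$ in the block with $|x_i|>\eta$. There is a local finite list $(\hat\tau_i,\hat x_i)$ which has the correct length with probability tending to one and satisfies*
$$\hat x_i-x_i=o_P(1),\qquad\hat\tau_i-\tau_i=O_P(h^{\bar\gamma}).$$

*Proof.* Translate the block to $[0,1]$. After multiplying $h$ by a constant and discarding observations, we may assume $h\le h_j\le2h$. For the paired grid, the $t_j$ are the multiples of $h$, and their partners enter only in Step 3. We consider only indices for which all required observations lie in the block.

*Step 1: prediction errors.* Let $\Pi_jY$ be the solution of $a(D)y=0$ that agrees with $Y$ at $t_{j-p+1},\dots,t_j$. By (F2) it is well defined for small $h$, and its values at $t_{j+1}$ and $t_{j+2}$ are combinations of these observations with bounded coefficients. The statistics
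$$U_{j,k}=h^{1-m}(Y-\Pi_jY)(t_{j+k}),\qquad k=1,2,$$
are local. Each is the integral over $(t_{j-p+1},t_{j+k}]$, with respect to $L$, of a deterministic function with uniformly bounded supremum and variation. On $(t_j,t_{j+1}]$ this function is $h^{1-m}g(t_{j+k}-\cdot)$.

For $m\ge2$, put $\Lambda_j(\theta)=g(\theta)/g(\theta+h_{j+1})$, and let $\hat\theta_j\in[0,h_j]$ minimise $|\Lambda_j(\theta)-U_{j,1}/U_{j,2}|$. If $m=1$ or $U_{j,2}=0$, put $\hat\theta_j=0$. Define
$$\hat\tau_j=t_{j+1}-\hat\theta_j,\qquad\hat x_j=\frac{h^{m-1}U_{j,2}}{g(\hat\theta_j+h_{j+1})}.$$
Integration by parts gives a constant $C_1\ge1$ such that
$$|\hat x_j|\le C_1\operatorname{osc}(L,[t_{j-p+1},t_{j+2}]).\tag{3.2}$$
We *select* $j$ if
$$|U_{j,1}|>h^{1/4},\qquad\max_{j-p\le i<j}|U_{i,1}|\le h^{1/4},\qquad|\hat x_j|>\eta .$$

*Step 2: the selected cells are correct.* Call a jump *big* if its absolute size exceeds $\eta'=\eta/(3C_1)$. Call the configuration of big jumps *$\kappa$-good* if the following hold:

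- their times are at distance at least $\kappa$ from each other and from $\{0,1\}$, and at least $\kappa h$ from the grid;
- their absolute sizes are at most $1/\kappa$ and differ from $\eta$ by at least $\kappa$.

The probability of this event tends to one as $\kappa\to0$, uniformly in $h$. We may therefore fix $\kappa$ and condition on a good configuration. All bounds below are uniform over such configurations. The remaining noise still satisfies Assumption 2.1.

Let $(\tau,x)$ be a big jump in $(t_j,t_{j+1}]$, and put $\theta=t_{j+1}-\tau\ge\kappa h$. By (2.3),
$$U_{j,1}=xh^{1-m}g(\theta)+O_P(h^{1/\beta}),\qquad U_{j,2}=xh^{1-m}g(\theta+h_{j+1})+O_P(h^{1/\beta}),$$
and $U_{i,1}=O_P(h^{1/\beta})$ for $j-p\le i<j$. Both main terms are bounded away from zero.

Let $m\ge2$. The function $w\mapsto\Lambda_j(hw)$ is within $o(1)$, in $C^1[0,2]$, of the increasing function $(w/(w+h_{j+1}/h))^{m-1}$. The derivative of the latter is bounded below on $[\kappa/2,2]$. Hence
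$$|\Lambda_j(\theta')-\Lambda_j(\theta)|\ge c_1|\theta'-\theta|/h\qquad(0\le\theta'\le h_j),$$
which gives $\hat\tau_j-\tau=O_P(h^{1+1/\beta})$. For $m=1$ we have $|\hat\tau_j-\tau|\le2h$. In both cases $\hat x_j-x=o_P(1)$.

Thus, with probability tending to one, $j$ is selected exactly when $|x|>\eta$. The other indices whose window in (3.2) contains $\tau$ are $j-1$ and $j+1,\dots,j+p-1$. The first fails the first selection condition, and the others fail the second.

The remaining noise is càdlàg with jumps bounded by $\eta'$. With probability tending to one, its oscillation is at most $2\eta'$ on all windows simultaneously. By (3.2), no window without a big jump is selected. This proves the proposition when $m\ge2$ and when $\bar\gamma=1$.

*Step 3: the paired grid.* From now on $m=1$ and $q\ge1$. Let $r_i$ be the remainder of $z^ir(z)$ modulo $b$. Let $H_i$ be the process obtained from $\mathbf X$ by using the coefficients of $r_i$ in place of $\mathbf b$. Write $zr_i=r_{i+1}+n_ib$ with $n_i\in\mathbb R$. Then (3.1) gives the closed system
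$$dY=dL-(cY+H_0)\,dt,\qquad H_i'=H_{i+1}+n_iY\quad(i<q),\qquad H_q=-\sum_{i<q}b_iH_i.\tag{3.3}$$
The kernel $g_i$ of $H_i$ has Laplace transform $r_i/a$. If $r^*\ne0$ is the leading coefficient of $r$, then
$$g_i(\theta)=O\big(\theta^{\max(\ell-i,1)}\big),\qquad g_{\ell-1}(\theta)=r^*\theta+O(\theta^2).\tag{3.4}$$

On the paired grid, estimate $H_0(t_j)$ by
$$\hat H_j=-\frac{Y(t_j+\bar h)-Y(t_j)}{\bar h}-cY(t_j).$$
By (3.3) and the state equation for $\mathbf X$,
$$|\hat H_j-H_0(t_j)|\le C\bar h^{-1}\operatorname{osc}(L,[t_j,t_j+\bar h])+C\bar h\sup_{[0,1]}|\mathbf X| .$$
By (2.3) and a union bound, the largest of these oscillations is $O_P((\bar h/h)^{1/\beta})$. The choice of $\chi$ therefore gives
$$\max_j|\hat H_j-H_0(t_j)|=O_P\big(h^{(\chi-1)/\beta-\chi}+h^\chi\big)=O_P(h^{\ell+1/\beta}).$$

The process $H_0/r^*$ has the same form as $Y$, with $m$ replaced by $\ell+1\ge2$. Apply Steps 1 and 2 to it, using $\hat H_j/r^*$ as observations. This substitution changes all $U_{j,k}$ by $O_P(h^{1/\beta})$ simultaneously, so the conclusions are unchanged. The statistics remain local, because the map defining $\hat H_j$ sends solutions of $a(D)y=0$ to solutions. This gives the rate $h^{1+1/\beta}$.

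*Step 4: the case $\beta<2/3$ without pairs.* Step 2 identifies the cell of each jump. To refine the time, we estimate the jump's effect on $(H_i)$. Put
$$s=h^\alpha,\qquad\varrho=hs^{\ell-1+1/\beta}=h^{1/\beta-1/2}s^{-1/2}.\tag{3.5}$$
The last equality is the definition of $\alpha$, and $h\ll s\ll1$.

First subtract from $Y$ the solution of $a(D)y=0$ that interpolates the first $p$ observations of the block. All statistics below are then local. By (F1), this changes only the initial value of $\mathbf X$, which will not enter any error bound.

Let $\tilde{\mathbf H}=(s^iH_i)_{0\le i<q}$. In the time variable $t/s$, the coefficient matrix of (3.3) for $(Y/s,\tilde{\mathbf H})$ converges to that of the system $y'=-v_0$, $v'=Jv$. Here $(Jv)_i=v_{i+1}$, with $v_q=0$. Using subscripts for values at grid points, we obtain the exact recursions
$$Y_{i+1}=d_iY_i+h_i\mathbf k_i^T\tilde{\mathbf H}_i+\varepsilon_i,\qquad\tilde{\mathbf H}_{i+1}=M_i\tilde{\mathbf H}_i+\mathbf u_iY_i+\zeta_i.\tag{3.6}$$
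Their coefficients are known, and uniformly in $i$,
$$\mathbf k_i=(-1,0,\dots,0)^T+o(1),\qquad M_i=I+\frac{h_i}s\,(J+o(1)).$$
The noise terms are
$$\varepsilon_i=\int_{t_i}^{t_{i+1}}g(t_{i+1}-u)\,dL(u),\qquad(\zeta_i)_k=\int_{t_i}^{t_{i+1}}s^kg_k(t_{i+1}-u)\,dL(u).$$
By (3.4), the integrand of $\zeta_i$ is $O(hs^{\ell-1})$.

**Claim.** Consider a run of cells of total length between $2qs$ and $2qs+2h$ that contains no big jump. From its observations, $\tilde{\mathbf H}$ can be estimated at all its grid points with maximal error $O_P(\varrho)$.

To prove the claim, number these points from $0$ and put $w_i=(t_i-t_0)/s$. For $v\in\mathbb R^q$, define $\tilde{\mathbf H}_i(v)$ by the second recursion in (3.6), started at $v$ and with the $\zeta_i$ omitted. Let $v^\circ=\tilde{\mathbf H}_0$ be the true initial value, and put $\Phi_i=M_{i-1}\cdots M_0$. Uniformly in $i$ we have $\Phi_i=e^{Jw_i}+o(1)$, so $\Phi_i$ and $\Phi_i^{-1}$ are bounded. By (2.3),
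$$\max_i|\tilde{\mathbf H}_i-\tilde{\mathbf H}_i(v^\circ)|=\max_i\Big|\Phi_i\sum_{k<i}\Phi_{k+1}^{-1}\zeta_k\Big|=O_P(hs^{\ell-1}s^{1/\beta})=O_P(\varrho).\tag{3.7}$$

Consider the observable residuals
$$E_i(v)=\frac{Y_{i+1}-d_iY_i}{h_i}-\mathbf k_i^T\tilde{\mathbf H}_i(v).$$
Uniformly in $i$, they satisfy
$$E_i(v^\circ)=\frac{\varepsilon_i}{h_i}+O_P(\varrho),\qquad E_i(v)-E_i(v^\circ)=\sum_{k<q}(v-v^\circ)_k\frac{w_i^k}{k!}+o(1)\,|v-v^\circ|,\tag{3.8}$$
where the $o(1)$ is deterministic.

For $0\le k<q$, let $\operatorname{med}_k$ denote the lower median over the indices with $w_i\in[2k,2k+1]$. The number of these indices is of order $s/h$. The $\varepsilon_i$ are independent and symmetric. For fixed $z>0$ and small $h$, (2.4) and (3.5) give
$$\mathbb P(\pm\varepsilon_i/h_i>z\varrho)\le\tfrac12-c_1z\sqrt{h/s}.$$
Chebyshev's inequality yields $\operatorname{med}_k(\varepsilon_i/h_i)=O_P(\varrho)$. A median is Lipschitz in the supremum norm, so also $\operatorname{med}_kE_i(v^\circ)=O_P(\varrho)$.

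Choose $\hat v$ measurably so as to minimise $\max_k|\operatorname{med}_kE_i(v)|$ up to an error $\varrho$. Its medians are then $O_P(\varrho)$ as well. Consider the polynomial in (3.8) with $v=\hat v$. By monotonicity of the median and the intermediate value theorem, each interval $[2k,2k+1]$ contains a point where this polynomial has modulus at most $O_P(\varrho)+o(1)|\hat v-v^\circ|$.

These $q$ points are at distance at least one from each other. Lagrange interpolation gives $|\hat v-v^\circ|=O_P(\varrho)$. Together with (3.7), this shows that $\tilde{\mathbf H}_i(\hat v)$ has the accuracy stated in the claim.

Now let $j$ be a selected cell, with jump $(\tau,x)$ and $\theta=t_{j+1}-\tau$. Apply the claim to the run ending at $t_j$ and to the run starting at $t_{j+1}$. Insert the two estimates in (3.6) and solve for the noise terms. By (2.3), (3.4) and (3.5), the resulting estimates satisfy
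$$\hat\varepsilon_j=xg(\theta)+O_P(s^{1/\beta}),\qquad s^{1-\ell}(\hat\zeta_j)_{\ell-1}=xg_{\ell-1}(\theta)+O_P(hs^{1/\beta}).$$
Since $g(0)=1$ and $g_{\ell-1}(\theta)=O(h)$, the quotient of the second by the first is
$$\frac{g_{\ell-1}(\theta)}{g(\theta)}+O_P(hs^{1/\beta}).$$
The function $g_{\ell-1}/g$ has derivative $r^*\ne0$ at zero. Inverting it determines $\theta$, and hence $\tau$, with error $O_P(hs^{1/\beta})=O_P(h^\gamma)$. $\square$

*Proof of part 1 of Theorems 3.1 and 3.2.* Let $\mathcal L_k$ be the $\sigma$-field generated by the list of block $k$. By locality, the variables $\xi_k-\mathbb E[\xi_k\mid\mathcal L_k]$ are independent and centred. Hence
$$\|W-\mathbb E[W\mid\mathcal G]\|_2^2\le\max_k\|\xi_k-\mathbb E[\xi_k\mid\mathcal L_k]\|_2^2 .$$
Follow a sequence of blocks attaining the maximum. Since $\omega h^{\bar\gamma}\to0$, Proposition 3.5 gives
$$\sum_i\hat x_ie^{-i\omega\hat\tau_i}-\sum_ix_ie^{-i\omega\tau_i}\longrightarrow0\quad\text{in probability}.$$
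The second sum is bounded by $\Sigma=\sum_i|x_i|$, which is square integrable and has a fixed law. Project the first sum onto the disc of radius $n$ and use bounded convergence. This gives
$$\limsup\|\xi_k-\mathbb E[\xi_k\mid\mathcal L_k]\|_2\le\|\Sigma\,\mathbf 1_{\{\Sigma>n\}}\|_2+\Big(\int_{|x|\le\eta}x^2\nu(dx)\Big)^{1/2}.$$
Let $n\to\infty$, then $\eta\to0$, and apply Lemma 2.3. $\square$

### 3.3. Lower bounds for arbitrary estimators

Assumption 2.2 holds throughout this subsection. We first measure how much the small jumps in one cell can conceal.

**Lemma 3.6.** *Let $I$ be a cell of length $\theta\le1$. Let $S$ be a symmetric pure jump noise on $I$ with Lévy density $c_0|x|^{-1-\beta}\mathbf 1_{\{|x|\le\theta^{1/\beta}\}}$. For every finite signed measure $\mu$,*
$$d_H\big(z_I(dS),\,z_I(dS+\mu)\big)\le C\theta^{-1/\beta}|\mu|(I).$$
*If $\mu=x(\delta_u-\delta_{u'})$ with $u,u'\in I$, the left side is at most $C|x|\,|u-u'|\,\theta^{-1-1/\beta}$.*

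*Proof.* The vector $\theta^{-1/\beta}\Gamma_\theta^{-1}z_I(dS)$ has characteristic function $e^{-\psi_\theta}$, where
$$\psi_\theta(\lambda)=c_0\int_0^1\int_{|x|\le1}\big(1-\cos(x\lambda^T\mathbf f_\theta(w))\big)\frac{dx\,dw}{|x|^{1+\beta}} .$$
The inner integral is at least $c_1|\lambda^T\mathbf f_\theta(w)|^\beta-C$. By (F3) and compactness, $\psi_\theta(\lambda)\ge c_1|\lambda|^\beta-C$ uniformly in $\theta$. Every derivative of $\psi_\theta$ is $O(1+|\lambda|)$, also uniformly. Thus the density $F$ of the vector lies in a bounded subset of the Schwartz space.

We use a local form of Glaeser's inequality [13]. Let $F^*(z)$ be the supremum of $\|\nabla^2F\|$ on the unit ball around $z$. Taylor's formula and $F\ge0$ give $|\nabla F|\le F/v+F^*v/2$ for $0<v\le1$. Taking $v^2=F/(F+F^*)$ yields
$$|\nabla F|^2\le\tfrac94F(F+F^*).$$
Hence $\sqrt F$ is Lipschitz and $\int|\nabla\sqrt F|^2\le C$. A translation by $z$ therefore moves the law by at most $C|z|$ in Hellinger distance.

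For $I=(t-\theta,t]$, the translation caused by $\mu$ is $\theta^{-1/\beta}\int_I\mathbf f_\theta((t-u)/\theta)\,\mu(du)$. Both bounds follow because $\mathbf f_\theta$ and its derivative are bounded. $\square$

Consider one block, translated to $[0,1]$, and add its end points to the grid. For a noise or signed measure $\mu$ on $(0,1]$, define
$$\mathcal D(\mu)=\Big(\big((g*\mu)(t_j)\big)_j,\ \int_0^1e^{A(1-u)}\mathbf e\,\mu(du)\Big).$$
This records the contribution of $\mu$ to the observations in the block and to the final state. It is a linear function of the vectors $z_I(\mu)$. Let $P_{t,x}$ be the law of $\mathcal D(dL+x\delta_t)$, and put $\Delta=\pi/\omega$.

**Proposition 3.7.** *Suppose that the block has at most $K/h$ cells. Assume one of the following.*

- *(a) $\Delta=o(h^{1+1/\beta})$. In this case put $x'=x$.*
- *(b) $m=1$, $\Delta=o(h^\gamma)$, and the original grids are regular, or $\beta\ge1$, or $p=1$. In this case put $x'=xe^{-c\Delta}$.*

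*Then, for every $\eta>0$,*
$$\int_0^{1-\Delta}\int_{B_\eta}d_{TV}(P_{t,x},P_{t+\Delta,x'})\,\nu(dx)\,dt\longrightarrow0 .$$

*Proof.* Fix $\kappa>0$. We discard the times $t$ within $\kappa h$ of the grid, a set of measure at most $2\kappa K$. For the other times, $t$ and $t+\Delta$ eventually lie in the same cell, and this cell has length at least $2\kappa h$.

By Assumption 2.2, we can split off from $L$ an independent noise $S$ which on each cell is as in Lemma 3.6. The remaining jump intensity is still at least $c_0|x|^{-1-\beta}$ on $0<|x|\le1$.

In case (a), condition on everything except $S$ in the cell of $t$. Lemma 3.6 bounds the distance by $C|x|\Delta(\kappa h)^{-1-1/\beta}=o(1)$. Letting $\kappa\to0$ completes this case.

In case (b) with $p=1$, we have $g(u)=e^{-cu}$. Thus $\mathcal D(x\delta_t)=\mathcal D(x'\delta_{t+\Delta})$ and the distance is zero. It remains to treat case (b) with $q\ge1$.

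*Step 1: a window.* Fix a small $s_0>0$ and put
$$s=s_0h^\alpha,\qquad I_t=[t,\,t+(2q+2)s].$$
Discard also the times $t\notin[s_0,\,1-(2q+3)s_0]$. With constants depending on $K$ and $s_0$, the cells meeting $I_t$ satisfy
$$\#\{I:I\cap I_t\ne\emptyset\}\le C\frac sh,\qquad\sum_{I\cap I_t\ne\emptyset}|I|^{2-2/\beta}\le Csh^{1-2/\beta}.\tag{3.9}$$
For regular grids this is immediate. For $\beta\ge1$ we have $s=s_0$ and $0\le2-2/\beta<1$, so (3.9) follows from Jensen's inequality applied to all cells of the block.

*Step 2: intermediate jumps.* Describe a jump at time $\tau$ by the number $y$ for which its size is $ye^{-c\tau}$. Put $\bar y=\kappa s^{1/\beta}$ and consider the rectangles
$$\big\{(\tau,y):(\tau-t)/s\in[2i,2i+1],\ y\in[\bar y,2\bar y]\big\},\qquad i=1,\dots,q.$$
For small $\kappa$, the remaining intensity on them is at least $c_1\bar y^{-1-\beta}$, with $c_1$ independent of $\kappa$. Split off independent Poisson processes with exactly this constant intensity. Each has mean number of points $c_1\kappa^{-\beta}$.

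Outside an event of probability at most $qe^{-c_1\kappa^{-\beta}}$, we can choose one point $(\tau_i,y_i)$ at random from each process. Condition on all the noise except $S$ and these $q$ times. Writing $\tau_i=t+sw_i$, the vector $\mathbf w$ is uniform on $Q=\prod_{i=1}^q[2i,2i+1]$ and independent of $S$.

For the added jump, put $\tau_0=t$, $\tau_0'=t+\Delta$ and $y_0=xe^{ct}$. We seek new times $\tau_i'=t+sw_i'$, $1\le i\le q$, such that
$$\sum_{i=0}^qy_i\int_{\tau_i}^{\tau_i'}e^{-cu}\psi(u)\,du=0\qquad\text{whenever }b(-D)\psi=0.\tag{3.10}$$

In the variable $w=(u-t)/s$, the functions $e^{-cu}\psi(u)$ have by (F2) a basis $\boldsymbol\psi_s$ close to $(w^k/k!)_{k<q}$. Condition (3.10) becomes $G(\mathbf w')=G(\mathbf w)-\mathbf d$, where
$$G(\mathbf w)=\sum_{i=1}^q\frac{y_i}{\bar y}\int_0^{w_i}\boldsymbol\psi_s,\qquad\mathbf d=\frac{y_0}{\bar y}\int_0^{\Delta/s}\boldsymbol\psi_s .$$
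Since $\Delta=o(h^{1+\alpha/\beta})=o(h\bar y)$, we have $|\mathbf d|\le C\Delta/(s\bar y)=o(h/s)$.

On $Q'=\prod_i[2i-\frac14,2i+\frac54]$, the Jacobian of $G$ is close to a Vandermonde matrix with rescaled rows and columns. If $s_0$ is small, its determinant is bounded below by a positive constant. By multilinearity, the same holds when each column is averaged over a subinterval of the corresponding factor of $Q'$. Hence $G$ is injective on $Q'$, its inverse Jacobian is uniformly bounded, and so are its second derivatives.

By the inverse function theorem, for small $h$ the map $\mathbf w\mapsto\mathbf w'=G^{-1}(G(\mathbf w)-\mathbf d)$ is defined and injective on $Q$. It moves points by $O(|\mathbf d|)$, and its Jacobian determinant is $1+O(|\mathbf d|)$. Consequently
$$d_{TV}(\mathbf w',\mathbf w)=o(1),\qquad|\tau_i'-\tau_i|=o(h),\qquad\sum_{i=0}^q|y_i|\,|\tau_i'-\tau_i|\le C\Delta.\tag{3.11}$$

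By (3.9), the times $\tau_1,\dots,\tau_q$ are at distance at least $\kappa h$ from the grid, except with probability $C\kappa$. This constant does not depend on $\kappa$. Outside the exceptional event, no jump changes its cell.

*Step 3: a perturbation which leaves the data unchanged.* Define
$$V(u)=e^{-cu}\sum_{i=0}^qy_i\big(\mathbf 1_{\{u\ge\tau_i'\}}-\mathbf 1_{\{u\ge\tau_i\}}\big).$$
This function is supported in $I_t$ and vanishes near every grid point. By (3.11), $\int|V|\le C\Delta$.

Let $\phi$ be the function on $[0,\infty)$ with Laplace transform $r/b$. It solves $b(D)\phi=0$ and is $O(u^{\ell-1})$ at zero. Put $f=\phi*V$. By (3.10), $f$ vanishes to the right of $I_t$. Therefore
$$\operatorname{supp}f\subset I_t,\qquad\sup|f|\le Cs^{\ell-1}\Delta.\tag{3.12}$$

Consider the signed measure
$$\mu=dV+cV\,du+f\,du=\sum_{i=0}^qy_i\big(e^{-c\tau_i'}\delta_{\tau_i'}-e^{-c\tau_i}\delta_{\tau_i}\big)+f\,du .$$
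By (3.1), its Laplace transform is $a/b$ times that of $V$. Thus $g*\mu=V$, which vanishes at the grid points. Both $\mu$ and $V$ vanish to the right of $I_t$, so (F1) shows that the final state produced by $\mu$ is zero too. Hence $\mathcal D(\mu)=0$.

In other words, the $q+1$ original jumps produce exactly the same data as the moved jumps together with the drift $f\,du$. The added jump has become $(t+\Delta,x')$.

*Step 4: absorbing the drift.* Given $\mathbf w$, the function $f$ is deterministic. Lemma 3.6, independence over cells, (3.9) and (3.12) give
$$d_{TV}\big(\mathcal D(dS),\mathcal D(dS+f\,du)\big)^2\le C\Delta^2s^{2\ell-1}h^{1-2/\beta}=o\big(h^{3-2/\beta+\alpha(2\ell-1+2/\beta)}\big).$$
This tends to zero, because $\alpha(2\ell-1+2/\beta)=(2/\beta-3)_+$.

We may thus remove the drift at a cost $o(1)$ in total variation. By (3.11), replacing $\mathbf w'$ by $\mathbf w$ costs another $o(1)$. Averaging over the conditioning, we obtain
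$$d_{TV}(P_{t,x},P_{t+\Delta,x'})\le qe^{-c_1\kappa^{-\beta}}+C\kappa+o(1),$$
uniformly in $x\in B_\eta$ and in the retained times $t$. Let first $h\to0$, then $\kappa\to0$, and finally $s_0\to0$. $\square$

*Proof of part 2 of Theorems 3.1 and 3.2.* Let $\mathcal H_k$ be generated by the vector $\mathcal D(dL)$ of block $k$. These $\sigma$-fields and $\mathbf X(0)$ are independent, and together they determine all the observations. Therefore
$$\|\mathbb E[W\mid\mathcal G]\|_2^2\le\frac1{\lfloor T\rfloor}\sum_{k<\lfloor T\rfloor}\|\mathbb E[\xi_k\mid\mathcal H_k]\|_2^2 .$$
Since $N=O(T/h)$, the blocks with more than $K/h$ cells contribute $O(1/K)$. As $K$ is arbitrary, it suffices to show that $\|\mathbb E[\xi_k\mid\mathcal H_k]\|_2\to0$ along any sequence of the other blocks.

Translate such a block to $[0,1]$, which multiplies $\xi_k$ by a constant of modulus one, and drop the index. Proposition 3.7 applies: use case (a) if the exponent in the theorem is $1+1/\beta$, and case (b) otherwise.

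Let $\Psi$ be a measurable function with $|\Psi|\le1$, and put $\Psi(t,x)=\int\Psi\,dP_{t,x}$. Mecke's formula [14, Theorem 4.1] states that a Poisson process $\mathcal P$ with intensity measure $\lambda$ satisfies
$$\mathbb E\sum_{z\in\mathcal P}F(z,\mathcal P)=\int\mathbb EF(z,\mathcal P+\delta_z)\,\lambda(dz).$$
Applied to the jumps with sizes in $B_\eta$, it gives
$$\mathbb E\big[\xi^\eta\,\Psi(\mathcal D(dL))\big]=\int_0^1\int_{B_\eta}xe^{-i\omega t}\,\Psi(t,x)\,\nu(dx)\,dt .$$

Substitute $(t+\Delta,x')$ for $(t,x)$ in this integral. The exponential changes sign. The change of the time interval and of the weight $x\mathbf 1_{B_\eta}(x)\nu(dx)$ costs $o(1)$, because $\nu$ has a density and dilations are continuous in $L^1$. Averaging the two expressions gives, uniformly in $\Psi$,
$$\big|\mathbb E[\xi^\eta\,\Psi(\mathcal D(dL))]\big|\le\frac1\eta\int_0^{1-\Delta}\int_{B_\eta}d_{TV}(P_{t,x},P_{t+\Delta,x'})\,\nu(dx)\,dt+o(1)\longrightarrow0 .$$
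Thus $\mathbb E[\xi^\eta\mid\mathcal H]\to0$ in $L^1$. The fourth moment bound in (2.2) gives convergence in $L^2$. Letting $\eta\to0$ in (2.2) and applying Lemma 2.3 completes the proof. $\square$

## 4. Illustrative examples

Both assumptions hold for the symmetric tempered stable driver with Lévy density proportional to $e^{-|x|}|x|^{-1-\beta}$. The symmetric Variance Gamma process and the difference of two independent Poisson processes of equal rate satisfy Assumption 2.1 for every $\beta\in(0,2)$. In all examples $m=1$, so the horizon may tend to infinity at any speed.

**Example 4.1.** The CARMA$(2,1)$ model simulated in [11] has $a(z)=z^2+z+2$ and $b(z)=z+1$. Here $r=2$ and $\ell=1$. For tempered stable drivers we obtain the following exponents.

| $\beta$ | $1/4$ | $1/2$ | $3/4$ | $1$ |
|---|---|---|---|---|
| $\gamma$ | $29/9$ | $7/5$ | $1$ | $1$ |
| $\gamma^*$ | $5$ | $3$ | $7/3$ | $1$ |

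At $\beta=1/2$, regular sampling reaches the frequency order $h^{-7/5}$, whereas paired sampling reaches $h^{-3}$.

The three drivers simulated in [11] give the same type of limit at fixed frequencies, but they differ sharply here. For Brownian motion nothing can be recovered when $\omega h\to\infty$. For the Variance Gamma and two-sided Poisson drivers we may let $\beta\to0$ in Theorem 3.1. Then $R\to0$ whenever $h_{\max}=O(h)$ and $\omega$ is bounded by any fixed power of $1/h$.

**Example 4.2.** For the CAR$(1)$ model with the same Variance Gamma driver, the threshold is $1/h$, and no grid with $N=O(T/h)$ improves it. The gain in Example 4.1 therefore depends on the unobserved second component of the state.

**Example 4.3.** The orders $(p,q)$ and the driver do not determine $\gamma$. Take $b(z)=(z+1)^2$ and the tempered stable driver with $\beta=1/2$. The stable polynomial $a(z)=(z+1)^3+z$ gives $\ell=1$ and $\gamma=7/5$. The stable polynomial $a(z)=(z+1)^3+1$ gives $\ell=2$ and $\gamma=9/7$.

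## 5. Conclusion and Outlook

For known CARMA models with drivers satisfying Assumptions 2.1 and 2.2, and in the regime (2.1), we have found the exact frequency range to which the $L^2$-approximation of the truncated Fourier transform extends. We have done so for regular grids and for the best deterministic grid of a given order of size. Nonlinear estimators pass the Nyquist order by a power of $1/h$ exactly when $\gamma>1$, respectively $\gamma^*>1$. Unequal gaps improve the exponent exactly when $p-q=1$, $q\ge1$ and $\beta<1$.

We have not treated the critical window in which $\omega h^\gamma$ stays bounded away from zero and infinity. The constructions use symmetry of the driver, exact observations and knowledge of the coefficients. It would be interesting to see how measurement noise and estimated coefficients change the exponents, particularly for the paired grid.
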